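# Bursting Limits of Stochastic Approximations with Multiplicative State Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic approximation with small constant gain $a$. Its noise is generated by state dependent random matrices with i.i.d. driving variables, enters the update quadratically, and is excited at a level $\sigma=a^{1/p+o(1)}$, $0<p<2$. Under irreducibility and nondegeneracy conditions, the usual ODE is shown to hold until the $p$-th moment Lyapunov exponent of the frozen noise changes sign. Bursts whose size does not vanish with $a$ begin at that time.

Under further conditions (compactness, a Feller property, a Lyapunov function, almost sure stability of the frozen noise, and nonarithmeticity), every weak limit follows the ODE with jumps. It solves a martingale problem whose jump law comes from an infinite invariant measure. For a scalar parameter with inward bursts, the limit is unique and random, and is given explicitly by a subordinator of index $p/2$.

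The examples are a self-tuning regulator and interpolating stochastic gradient descent with small weight decay. In the second, under explicit nondegeneracy conditions, loss spikes begin where first moment stability is lost.

## 1. Introduction

This paper concerns the constant gain algorithm
$$
\begin{aligned}
X_{n+1}&=X_n+a\{g(X_n,\omega_n)+B_0(X_n,\omega_n)[\xi_n,\xi_n]\},\\
\xi_{n+1}&=A(X_n,\omega_n)\xi_n+\varepsilon w(X_n,\omega_n),
\end{aligned}\tag{1.1}
$$
where the $\omega_n$ are i.i.d. and $B_0$ is bilinear. The noise $\xi_n$ is the signal in a feedback loop tuned by $X_n$. The loop is weakly excited, in that $\varepsilon$ is a positive power of $a$. With $y_n=\sqrt a\,\xi_n$ and $\sigma=\sqrt a\,\varepsilon$, the algorithm reads
$$
X_{n+1}=X_n+ag+B_0[y_n,y_n],\qquad y_{n+1}=Ay_n+\sigma w. \tag{1.2}
$$
This form also arises when a random recursion with a manifold of rest points is slightly perturbed. Write $\sigma=a^{1/p+o(1)}$. A perturbation of the same order in all directions has $p=1$.

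Kushner and Shwartz [1] obtain the limit of an algorithm with state dependent noise by freezing $X_n$ at $x$ and averaging over the invariant measure of the noise. If the top Lyapunov exponent of $A(x,\cdot)$ is negative, the frozen noise in (1.1) has a unique invariant probability, which concentrates at zero as $\varepsilon\to0$. This suggests the equation
$$
\dot x=\bar g(x)=Eg(x,\omega). \tag{1.3}
$$
For unbounded dynamics, [1] requires a moment of order greater than one of the update. Later treatments, such as [3] to [5], also use moment or boundedness conditions. For (1.1), these call for at least mean square stability of the loop.

Nothing keeps (1.3) in that region. Ljung [2] restricts the algorithm to a stability region by projection, but the region must then be known. Without such a device, adaptive regulators and echo cancellers show long quiet periods separated by bursts [6], [7]. We find where the ODE stops being valid and what replaces it.

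Let $\Lambda(x,q)$ be the exponential growth rate of the $q$-th moment of the frozen matrix products. Under the assumptions stated in Sections 2 and 3, the results are as follows.

1. The ODE holds while $\Lambda(x,p)<0$, and bursts begin when it crosses $\Lambda(x,p)=0$ (Theorem 1). This surface lies strictly between the mean square and the almost sure stability boundaries. Only local conditions are needed.
2. Under additional global conditions, every weak limit stays in $\{\Lambda(\cdot,p)\le0\}$ and is kept there by jumps alone, with no continuous reflection term. The jump law is an average over an *infinite* invariant measure of (1.2) with $a=\sigma=0$ (Theorems 2 and 3).
3. If the parameter is scalar and the bursts push it inward, the limit is a unique random process. Its jumps have a tail of order $u^{-p/2}$ (Theorem 4).

So the limit can be random although the gain tends to zero and each frozen noise process has a unique invariant probability. We do not prove uniqueness of the limit for vector parameters. Nor do we treat $p=2$, excitation smaller than every power of $a$, decreasing gains, or dependent $\omega_n$.

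Much is known when the parameter does not move. Power tails and eigenfunctions for random matrix recursions are due to Kesten [8] and Guivarc'h and Le Page [9]. The extreme value theory in [10] suggests the threshold in Theorem 1. Related polynomial time scales near invariant sets appear in on-off intermittency [11] and in [12]; see [13] for recent work on convergence to such sets. We use ideas from [8], [9] in Lemmas 1 and 5. The use of eigenfunctions to build sub- and supermartingales for a nonlinear system goes back to Baxendale and Stroock [14]. The new difficulty is that each burst moves the parameter, and so changes both its own growth rate and the rate of later bursts.

Random averaging limits occur in [15], where the fast chain has several invariant probabilities. In stochastic approximation of hybrid systems [16], the jumps are part of the algorithm. Katzenberger [17] treats motion along a manifold which attracts deterministically.

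For stochastic gradient descent, mean square stability is studied in [18], almost sure stability in [19], heavy tails in [20], and the probability of a single large spike in a shallow network in [21]. For full batch descent, the analysis in [22] leads to a projected gradient method. To our knowledge, none of these works obtains the slow limit of the coupled system (1.2) across the stability boundary.

Section 2 locates the first burst, Section 3 identifies the limit process, and Section 4 contains the examples.

## 2. The Onset of Bursting

For each small $a>0$, let $Z_n=(X_n,y_n)$ be a Markov chain in $H\times R^k$, where $H\subset R^d$ is closed. The $\omega_n$ are i.i.d., and $\omega_n$ is independent of the past up to $Z_n$. Conditional expectation given that past is written $E_n$. The letters $C,c$ denote positive constants which do not depend on $a$.

**Some assumptions.**

**A2.1.** There is an $r_0\in(0,1]$ such that, whenever $|y_n|\le r_0$,
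$$
\begin{aligned}
X_{n+1}&=X_n+ag(X_n,\omega_n)+B(Z_n,\omega_n)+R_n,\\
y_{n+1}&=A(Z_n,\omega_n)y_n+\sigma w(X_n,\omega_n)+R_n'.
\end{aligned}\tag{2.1}
$$
Here $B(z,\omega)=B_0(z,\omega)[y,y]$ for $z=(x,y)$. The functions $g,w,A,B_0$ are bounded and Lipschitz in the state, uniformly in $\omega$. The remainders are functions of $(a,Z_n,\omega_n)$ and satisfy
$$
|R_n|\le\delta_a(a+|y_n|^2),\qquad |R_n'|\le\delta_a(\sigma+|y_n|),\qquad \delta_a\to0 .
$$

**A2.2.** $\sigma=a^{1/p+o(1)}$ with $0<p<2$, and $Z_0\to(x_0,0)$ as $a\to0$.

**Remark.** By (A2.2), $\sigma^q/a$ tends to zero for $q>p$ and to infinity for $q<p$. Terms of order $a|y_n|$ and $\sigma|y_n|$ can be put in either remainder.

Write $A_x=A(x,0,\omega)$ and $w_x=w(x,\omega)$. Let $\Pi_n$ be a product of $n$ independent copies of $A_x$, and set
$$
\Lambda(x,q)=\lim_n\frac1n\log E\|\Pi_n\|^q=\inf_n\frac1n\log E\|\Pi_n\|^q .
$$
This function is upper semicontinuous, and $\Lambda(x,q)/q$ is nondecreasing in $q$. Thus
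$$
G=\{x\in H:\Lambda(x,p)<0\}
$$
is open in $H$. Put $D=H\setminus G$.

Let $\mathcal S_x$ be the semigroup generated by the support of the law of $A_x$. Call $x$ *regular* if

- $\mathcal S_x$ is unbounded,
- $\mathcal S_x$ has no invariant subspace other than $\{0\}$ and $R^k$, and
- there is no $\xi$ with $A_x\xi+w_x=\xi$ w.p.1.

The vectors with bounded orbit form an invariant subspace. So at a regular point, every nonzero vector has an unbounded orbit.

A *gauge of degree $q$* is a function $h(y)=\int|Ly|^q\,m(dL)$ which is positive for $y\ne0$, where $m$ is a finite measure on a bounded set of linear maps. A gauge is comparable to $|y|^q$, and for each $\eta>0$,
$$
|h(y+e)-h(y)|\le C|e|^{q\wedge1}(|y|+|e|)^{q-q\wedge1}\le\eta|y|^q+C_\eta|e|^q. \tag{2.2}
$$

**Lemma 1.** *Fix $x$ and $0<q\le2$.*

*(a) If $\Lambda(x,q)<0$, there is a gauge of degree $q$ with $Eh(A_xy)\le h(y)-|y|^q/2$.*

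*(b) If $x$ is regular, there is a gauge $h_q$ of degree $q$ with*
$$
Eh_q(A_xy)=e^{\Lambda(x,q)}h_q(y). \tag{2.3}
$$
*Moreover $\Lambda(\cdot,q)$ is continuous at $x$, and $\Lambda(x,\cdot)$ is continuous and has at most one zero in $(0,2]$.*

*(c) If $x$ is regular and $\Lambda(x,q)>0$, there is an $N$ such that the chain $\xi_{n+1}=A_x(\omega_n)\xi_n+w_x(\omega_n)$ satisfies $E|\xi_N|^q\ge2(|\xi_0|^q+1)$ for every $\xi_0$.*

**Proof.** (a) Choose $N$ with $E\|\Pi_N\|^q\le1/2$, and take $h(y)=\sum_{n<N}E|\Pi_ny|^q$.

(b) On continuous functions on the unit sphere, define
$$
Tf(v)=E\big[|A_x^\top v|^qf(A_x^\top v/|A_x^\top v|)\big],
$$
the integrand being zero when $A_x^\top v=0$. Regularity gives $T1>0$. The Schauder–Tychonoff theorem, applied to $m\mapsto mT/mT(1)$, gives a probability $m$ with $mT=\kappa m$.

Put $h_q(y)=\int|\langle y,v\rangle|^qm(dv)$. Then $Eh_q(A_xy)=\kappa h_q(y)$. The zero set of $h_q$ is a proper invariant subspace, so $h_q$ is a gauge. Hence $E|\Pi_ny|^q$ is comparable to $\kappa^n|y|^q$, and $\kappa=e^{\Lambda(x,q)}$.

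As $x'\to x$, the ratio $Eh_q(A_{x'}y)/h_q(y)$ tends to $\kappa$ uniformly in $y\neq0$. This gives continuity in $x$. Continuity in $q$ follows from finiteness and convexity.

Suppose that $q<q'$ are both zeros. Normalize so that $h_{q'}\ge h_q^{q'/q}$, with equality at some $y_0\ne0$. Then
$$
h_{q'}(y_0)=Eh_{q'}(\Pi_ny_0)\ge E\big[h_q(\Pi_ny_0)^{q'/q}\big]\ge h_q(y_0)^{q'/q}=h_{q'}(y_0).
$$
Equality in Jensen's inequality forces $h_q(\Pi_ny_0)=h_q(y_0)$ w.p.1 for all $n$. So $y_0$ has a bounded orbit, a contradiction.

(c) By (2.2) and (2.3), there are $\kappa_1>1$ and $K>0$ with
$$
Eh_q(\xi_n)-K\ge\kappa_1^n\,(h_q(\xi_0)-K).
$$
The set of points reachable from any $\xi_0$, under the affine maps in the support of $(A_x,w_x)$, contains two distinct points. Their difference has an unbounded orbit, so this set is unbounded.

By compactness, from any point of $\{h_q\le2K\}$ the chain enters $\{h_q>2K\}$ within a fixed number $N_0$ of steps with probability at least $c$. For such initial points, $Eh_q(\xi_N)\ge cK\kappa_1^{N-N_0}$. For the others, $Eh_q(\xi_N)\ge\kappa_1^Nh_q(\xi_0)/2$. Take $N$ large. Q.E.D.

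**Lemma 2.** *Assume (A2.1) and (A2.2), and let $0<q\le2$. Suppose that $\Lambda(x,q)<0$, or that $x$ is regular and $\Lambda(x,q)>0$. There are $\rho_x>0$ and $C$ such that the following holds for small $a$. Let $r\le\rho_x$, and let $S\le T$ be bounded stopping times with $|X_n-x|\le\rho_x$ and $|y_n|\le r$ for $S\le n<T$. Then*
$$
E_S\sum_{S\le n<T}|y_n|^q\le C(r+\sigma)^q+C\sigma^qE_S(T-S). \tag{2.4}
$$
*If $\Lambda(x,q)<0$, then*
$$
E_S\Big[|y_T|^q+\sum_{S\le n<T}|y_n|^q\Big]\le C|y_S|^q+C\sigma^qE_S(T-S), \tag{2.5}
$$
*and this also holds for $a=\sigma=\delta_a=0$. If $\Lambda(x,q)>0$, then*
$$
E_S(T-S)\le C\sigma^{-q}. \tag{2.6}
$$

**Proof.** For $S\le n<T$,
$$
|y_{n+1}-A_x(\omega_n)y_n|\le C(\rho_x+\delta_a)|y_n|+C\sigma .
$$
Let $h$ be the gauge of Lemma 1(a) or (b), and take $\rho_x$ small. By (2.2), $E_nh(y_{n+1})-h(y_n)$ is at most $-c|y_n|^q+C\sigma^q$ in the first case, and at least $c|y_n|^q-C\sigma^q$ in the second. Summation gives (2.5). It also gives (2.4), since $|y_S|\le r$ and $|y_T|\le C(r+\sigma)$ when $T>S$.

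For (2.6), fix $N$ as in Lemma 1(c). From a time $n\in[S,T)$, run that chain with $\xi_0=y_n/\sigma$ and the same $\omega$'s. If $\rho_x$ and $a$ are small, (2.1) applies for the next $N$ steps, $|y_{n+N}|\le1$, and
$$
|y_{n+N}-\sigma\xi_N|\le C_N(\rho_x+\delta_a)(|y_n|+\sigma).
$$
After a further reduction of $\rho_x$, we get $E_n|y_{n+N}|^q\ge|y_n|^q+\sigma^q$. Sum this over those $n=S,S+N,\dots$ which are less than $T$. Q.E.D.

Let $\tau_r=\min\{n:|y_n|>r\}$. At this time the signal $\xi_n$ in (1.1) has size $r/\sqrt a$.

**Theorem 1.** *Assume (A2.1) and (A2.2). Let $\bar x(\cdot)$ be a solution of (1.3) in $H$ with $\bar x(0)=x_0$. Suppose that $\bar x(t)\in G$ for $0\le t<t^*$, where $0<t^*<\infty$.*

*(a) For each $t<t^*$, $\ \max_{n\le t/a}\{|X_n-\bar x(na)|+|y_n|\}\to0$ in probability.*

*(b) Suppose also that $x^*=\bar x(t^*)$ is regular, and that there are $t_j\downarrow t^*$ with $\bar x(t_j)$ regular and $\Lambda(\bar x(t_j),p)>0$. Then for each small $\delta>0$,*
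$$
\lim_{r\to0}\ \liminf_{a\to0}\ P\Big\{|a\tau_r-t^*|\le\delta,\ \max_{n\le\tau_r}|X_n-\bar x(na)|\le\delta\Big\}=1 .
$$

**Proof.** Fix a horizon $t$ and small $r,\rho$. Let $\tau$ be the least of $\tau_r$, $\lfloor t/a\rfloor$, and the first $n$ with $|X_n-\bar x(na)|>\rho$. Doob's inequality for $a\sum(g-\bar g)$ and Gronwall's inequality give
$$
E\max_{n\le\tau}|X_n-\bar x(na)|\le CE\sum_{n<\tau}|y_n|^2+o(1). \tag{2.7}
$$

(a) By compactness, there is one $q\in(p,2)$ with $\Lambda(\cdot,q)<0$ on $\bar x[0,t]$. Divide $[0,t]$ into finitely many intervals, and choose $\rho$, so that the $\rho$-neighborhood of each piece of the path lies in one of the balls of Lemma 2. Apply (2.5) on the successive intervals, stopping at $\tau$. Since $y_0\to0$ and $\sigma^q/a\to0$, both $E|y_\tau|^q$ and $E\sum_{n<\tau}|y_n|^q$ tend to zero. Together with (2.7), this proves (a).

(b) Lemma 1(b) gives $\Lambda(x^*,p)=0<\Lambda(x^*,2)$. Take $t=t^*+\delta$. Cover the path as before, using the exponent 2 in a ball about $x^*$ and exponents $q>p$ with $\Lambda<0$ along the earlier part. By (2.4) and (2.7),
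$$
E\max_{n\le\tau}|X_n-\bar x(na)|\le Cr^p+o(1), \tag{2.8}
$$
where $C$ does not depend on $r$.

Fix $t_j<t$, and choose $q<p$ with $\Lambda(\bar x(t_j),q)>0$. On some interval $[t_j,t']\subset[0,t]$, the path stays in the inner half of the corresponding ball of Lemma 2. Suppose that $a\tau_r>t$. By (2.8), except on an event of probability $Cr^p+o(1)$, the chain then remains in that ball with $|y_n|\le r$ for $t_j\le na\le t'$. By (2.6), such a stay has probability $O(a\sigma^{-q})$, which tends to zero. Thus $P\{a\tau_r>t\}\le Cr^p+o(1)$. Combine this with (a) and (2.8). Q.E.D.

**Remark.** In case (b), $\Lambda(x^*,p/2)<0<\Lambda(x^*,2)$, and these inequalities persist near $x^*$. So the ODE is still correct for some time after mean square stability is lost, and the bursts begin while the frozen noise is almost surely stable. The theorem uses (2.1) only near the path $\bar x(\cdot)$.

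## 3. The Limit Process

To continue past the first burst, we need conditions on the dynamics for large $y$. We retain (A2.1) and (A2.2) throughout this section.

**A3.1.** $H$ is compact. The chain stays in a compact set $\mathcal Z$ with $H\times\{|y|\le r_0\}\subset\mathcal Z\subset H\times R^k$. There is a Feller transition function $Q$ on $\mathcal Z$ such that the transition function $Q^a$ of the chain satisfies $Q^aF\to QF$ uniformly, for each continuous $F$.

**A3.2.** There is a bounded $V$ with $Q^aV-V\le Ca-|y|^2$ on $\mathcal Z$.

**A3.3.** For each $x\in H$, $\Lambda(x,q)<0$ for some $q>0$. Each $x\in D$ is regular, and the dominant eigenvalues of the matrices in $\mathcal S_x$ generate a dense subgroup of the multiplicative group $R\setminus\{0\}$.

An eigenvalue is called dominant if it is nonzero, algebraically simple, and strictly larger in modulus than all the others. The last condition is a form of Kesten's nonarithmeticity condition [8].

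We call the $Q$-chain the *burst chain*. For $|y|\le r_0$ it is (2.1) with $a=\sigma=\delta_a=0$. For larger $y$ the dynamics may be discontinuous. By Lemma 1, each $x\in D$ has a unique $\alpha(x)\in(0,p]$ with $\Lambda(x,\alpha(x))=0$.

**Remark on localization.** The global conditions can always be arranged locally. Let $x^*$ be an interior point of $H$ with $\Lambda(x^*,p)=0$, and suppose that the points near $x^*$ are regular and satisfy the eigenvalue condition. Make the following changes.

- Replace $H$ by a small ball about $x^*$ together with an isolated point $x_\dagger$, at which all coefficients vanish.
- Multiply the increments of $X_n$ by a Lipschitz cutoff which is one on the inner half of the ball and zero near its boundary.
- For a small $r$, send the chain to $(x_\dagger,0)$ with probability $\min\{1,(|y_n|/r-1)^+\}$.

Then (A3.1) and (A3.3) hold, with $r_0=r$. Let $h_2$ be the gauge at $x^*$. By the drift estimate in the proof of Lemma 2, (A3.2) holds with $V=C_1-C_2h_2(y)$ over the ball and $V=|y|^2$ over $x_\dagger$, if first $C_2$ and then $C_1$ are large. The modified algorithm agrees with the original one until $|y_n|>r$ or $X_n$ leaves the inner ball.

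From the assumptions, for every initial state,
$$
|X_{n+1}-X_n|\le C(a+|y_n|^2),\qquad E\sum_{n<t/a}|y_n|^2\le C(1+t). \tag{3.1}
$$
Let $\mathcal C$ be the set of continuous functions on $\mathcal Z$ which are $O(|y|^2)$. Set
$$
UF=\sum_{n\ge0}Q^nF,\qquad U_0=U(|y|^2).
$$
Summing (A3.2) over a fixed number of steps and letting $a\to0$ shows that $U_0$ is bounded. So the burst chain converges w.p.1 to a point $(X_\infty,0)$.

**Lemma 3.** *Assume (A3.1) to (A3.3).*

*(a) There is a $\beta_0\in(0,1]$ with $\Lambda(\cdot,\beta_0)<0$ on $H$ and $U(|y|^{\beta_0})\le C|y|^{\beta_0}$. Also $Q^MU_0\le C/M$. Hence, for $F\in\mathcal C$, the series $UF$ converges uniformly and is continuous.*

*(b) There is a $q<2$ such that, for each $t$, $E\sum_{n<t/a}|y_n|^q$ is bounded as $a\to0$.*

*(c) Each $x$ with $\Lambda(x,p)>0$ has a neighborhood $O$ such that $aE\,\#\{n<t/a:X_n\in O\}\to0$.*

**Proof.** Suppose that each $x\in H$ is assigned an exponent to which Lemma 2 applies. Cover $H$ by finitely many of the corresponding balls with their radii halved, and let $\rho$ be less than all the halved radii.

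Divide time into epochs. An epoch starting at $S$ has length one if $|y_S|>\rho$. Otherwise it ends at the first $T$ with $|y_T|>\rho$ or $|X_T-X_S|>\rho$, and Lemma 2 applies to it. The number of epochs starting before time $n$ is at most
$$
C\Big(1+an+\sum_{j<n}|y_j|^2\Big).
$$
Its mean is therefore bounded for $n\le t/a$, and is bounded over all time for the burst chain.

(a) By compactness, one exponent $\beta_0$ has $\Lambda(\cdot,\beta_0)<0$ on $H$. Summing (2.5) over the epochs shows that $U(|y|^{\beta_0})$ is bounded. If $|y_0|\le\rho$, the first epoch contributes at most $C|y_0|^{\beta_0}$. It can end only if $|y_T|>\rho$ or $C\sum_{n<T}|y_n|^2>\rho$, and by (2.5) this has probability at most $C|y_0|^{\beta_0}$. This gives the first bound.

In particular $U_0\le C|y|^{\beta_0}$. Since $Q^nU_0$ is nonincreasing,
$$
MQ^MU_0\le\sum_nQ^nU_0\le CU(|y|^{\beta_0})\le C .
$$

(b) Assign to each $x$ an exponent $q_x\in(p,2)$, with $\Lambda(x,q_x)<0$ if $x\in G$. If $x\in D$, then $\Lambda(x,q_x)>0$. Sum (2.4) over the epochs, use $\sigma^{q_x}/a\to0$, and let $q$ be the largest exponent in the finite cover.

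(c) Choose $q'<p$ with $\Lambda(x,q')>0$, and let $\rho_x$ be the radius from Lemma 2. Take $\rho\le\rho_x/4$, and let $O$ have radius $\rho_x/4$. An epoch which visits $O$ starts within $\rho_x/2$ of $x$. By (2.6), each epoch which starts there has conditional mean length at most $C\sigma^{-q'}=o(1/a)$. Q.E.D.

The next estimate is at the critical exponent. It is stated for tuples of vectors, so that it also applies to the difference of two solutions.

**Lemma 4.** *Assume (A3.3). Fix $x\in D$, $\alpha=\alpha(x)$ and $C_0$. There are $r_1>0$ and $\gamma\in(\alpha,2)$ with the following property. Let $\mathbf y_n$ be an adapted tuple of at most three vectors in $R^k$. For $r\le r_1$, set*
$$
m_n=m_0+\sum_{j<n}|\mathbf y_j|^2,\qquad \tau=\min\{n:|\mathbf y_n|>r\text{ or }m_n>r\}.
$$
*Suppose that $|\mathbf y_0|\le s$, that $0\le m_0\le s\le r/2$, and that*
$$
|\mathbf y_{n+1}-A_x(\omega_n)\mathbf y_n|\le C_0(m_n+|\mathbf y_n|)|\mathbf y_n|,\qquad n<\tau .
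$$
*Then*
$$
P\{\tau<\infty\}\le C(s/r)^\alpha,\qquad E\sum_{n<\tau}|\mathbf y_n|^q\le Cr^qP\{\tau<\infty\}\quad(q=\gamma,2). \tag{3.2}
$$
*If $|\mathbf y_0|=s$, then also $P\{\tau<\infty,\ |\mathbf y_\tau|>r\}\ge c(s/r)^\alpha$.*

**Proof.** Extend the gauges $h_q$ to tuples by summing over the components. Put $\vartheta=\alpha\wedge1$, $\beta=\alpha-\delta$ and $\gamma=\alpha+\delta$, where $0<\delta<\min(\vartheta,2-\alpha)$. Then $\Lambda(x,\beta)<0<\Lambda(x,\gamma)$.

Write $\ell=|\mathbf y_n|$ and $m=m_n$, and let $\Delta$ denote the conditional mean increment. For $n<\tau$ and small $r_1$, (2.2) and (2.3) give
$$
|\Delta h_\alpha|\le C(m^\vartheta+\ell^\vartheta)\ell^\alpha,\qquad
\Delta h_\gamma\ge c\ell^\gamma,\qquad
\Delta(m^\vartheta h_\beta)\le-cm^\vartheta\ell^\beta+C\ell^{2\vartheta+\beta}.
$$
The last inequality uses $m_{n+1}^\vartheta\le m^\vartheta+\ell^{2\vartheta}$.

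Put $J=m^\vartheta h_\beta-h_\gamma$. We have $\beta<\alpha$, and $\gamma$ is less than both $\alpha+\vartheta$ and $2\vartheta+\beta$. So $\Delta J\le-|\Delta h_\alpha|$ if $r_1$ is small. Thus, up to $\tau$, the process $h_\alpha+J$ is a bounded supermartingale and $h_\alpha-J$ is a bounded submartingale.

On $\{\tau=\infty\}$ we have $\mathbf y_n\to0$, because $m_n$ is bounded. On $\{\tau<\infty\}$ we have $|\mathbf y_\tau|\le Cr$. The inequality for $\Delta h_\gamma$ now gives the second part of (3.2) for $q=\gamma$, and hence for $q=2$. By Markov's inequality,
$$
P\{\tau<\infty,\ m_\tau>r\}\le CrP\{\tau<\infty\}.
$$
So, for small $r_1$, at least half of the exit probability has $|\mathbf y_\tau|>r$.

Up to time $\tau$ we have $h_\alpha+J\ge h_\alpha/2$, and the initial value of $h_\alpha+J$ is at most $Cs^\alpha$. This gives the upper bound on $P\{\tau<\infty\}$.

If $|\mathbf y_0|=s$, the initial value of $h_\alpha-J$ is at least $cs^\alpha$, since $\vartheta+\beta>\alpha$. Its terminal value is at most $Cr^\alpha I_{\{\tau<\infty\}}$. This gives the lower bound. Q.E.D.

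The following lemma plays the role which uniqueness of the invariant measure has in [1]. Its proof is the maximum principle argument of Choquet and Deny [23].

**Lemma 5.** *Assume (A3.3), and let $x\in D$ and $h=h_{\alpha(x)}$. Let $v$ be bounded on $R^k\setminus\{0\}$, with $v(y)-v(y')\to0$ uniformly as $|y-y'|/|y|\to0$. Set $(vh)(0)=0$. If $E(vh)(A_xy)=(vh)(y)$ for all $y$, then $v$ is constant.*

**Proof.** Such functions form a linear space which contains the constants and is invariant under the dilations $y\mapsto ty$, $t\ne0$. The dilates of one function are relatively compact under locally uniform convergence, and their limits belong to the space. If a function in the space attains its supremum at $y_0$, the equation shows that it does so at every nonzero point of $\mathcal S_xy_0$.

Let $\Pi\in\mathcal S_x$ have dominant eigenvalue $t$ and eigenvector $e$. Put $b(y)=v(ty)-v(y)$ and $M=\sup b$. Passing to a limit of dilates, we obtain $v'$ whose corresponding difference $b'$ attains its supremum $M$ at some $y_0$.

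By irreducibility, some $y_1\in\mathcal S_xy_0$ has $t^{-n}\Pi^ny_1\to c_1e$ with $c_1\ne0$. Since $b'(\Pi^ny_1)=M$, we get $b'(t^nc_1e)\to M$. The partial sums of $\sum_nb'(t^nc_1e)$ telescope and are bounded, so $M=0$. The same argument for $-v$ gives $b\equiv0$.

By (A3.3) and continuity, $v$ is invariant under all dilations. It therefore attains its maximum and its minimum. The orbit argument just used shows that both equal $v(e)$. Q.E.D.

We can now show that a burst started from a very small amplitude forgets how it began.

**Theorem 2.** *Assume (A2.1), (A2.2) and (A3.1) to (A3.3), and let $x\in D$. There is an infinite, $\sigma$-finite, $Q$-invariant measure $\mu_x$ on $\mathcal Z\setminus\{y=0\}$ such that*
$$
\lim_{z\to(x,0),\ y\ne0}\frac{UF(z)}{U_0(z)}=\int F\,d\mu_x,\qquad F\in\mathcal C. \tag{3.3}
$$
*There is a measure $\nu_x$ on $H\setminus\{x\}$, with $\nu_x\{|x'-x|>u\}\le C_xu^{-\alpha(x)/2}$, such that for $\phi\in C^1(R^d)$,*
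$$
\mathcal B\phi(x):=\int(Q\phi-\phi)\,d\mu_x=\int[\phi(x')-\phi(x)]\,\nu_x(dx'). \tag{3.4}
$$
*The function $\mathcal B\phi$ is continuous on $D$.*

**Proof.** All chains in this proof are burst chains, and the constants may depend on $x$ and $F$. Lemma 4 applies with $\mathbf y_n=y_n$ and $m_0=|X_0-x|$, since $|X_n-x|\le Cm_n$. Take $r=r_1$, and use Lemma 3(a) after time $\tau$. For small $s$ and $y$, this gives
$$
U(|y|^\gamma)(z)\le Cs^\alpha\quad\text{if }|z-(x,0)|\le s,\qquad\quad U_0(x,y)\ge c|y|^\alpha. \tag{3.5}
$$

*Equicontinuity.* Let $z,z'$ be within $s$ of $(x,0)$, with $|z-z'|\le\kappa s$ and $0<\kappa\le1$. We claim that
$$
|UF(z)-UF(z')|\le s^\alpha\varpi(\kappa), \tag{3.6}
$$
where $\varpi$ does not depend on $s$ and $\varpi(0+)=0$.

Run chains from $z$ and $z'$ with the same $\omega$'s. Put
$$
\mathbf y_n=\big(y_n,\ y_n',\ (y_n-y_n')/\kappa\big),\qquad m_0=s,\qquad b_n=|X_n-X_n'|/\kappa .
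$$
By (A2.1), $b_{n+1}\le b_n+C|\mathbf y_n|^2(1+b_n)$. Hence $b_n\le Cm_n$ up to time $\tau$. Also
$$
\frac{y_{n+1}-y_{n+1}'}{\kappa}=A(Z_n,\omega_n)\frac{y_n-y_n'}{\kappa}+\frac{A(Z_n,\omega_n)-A(Z_n',\omega_n)}{\kappa}\,y_n',
$$
and the last term is at most $C(b_n+|\mathbf y_n|)|\mathbf y_n|$. So Lemma 4 applies, with $3s$ in place of $s$, with $r=r_1$, and with constants independent of $\kappa$.

Up to and including time $\tau$, we have $|Z_n-Z_n'|\le C\kappa$. For both chains use
$$
UF(z)=E\Big[\sum_{n<\tau}F(Z_n)+UF(Z_\tau)I_{\{\tau<\infty\}}\Big]. \tag{3.7}
$$
The terminal terms differ by $o_\kappa(1)$, because $UF$ is uniformly continuous. Next, $|F(Z_n)-F(Z_n')|$ is bounded both by $o_\kappa(1)$ and by $C|\mathbf y_n|^2$. Since $\gamma<2$, it is at most $o_\kappa(1)|\mathbf y_n|^\gamma$. Now (3.2) gives (3.6).

*Rescaled limits.* By (3.5) and (3.6), there are $s_j\to0$ such that $s_j^{-\alpha}UF(x,s_jy)$ and $s_j^{-\alpha}U_0(x,s_jy)$ converge locally uniformly in $y$. The limits are unchanged if $x$ is displaced by $o(s_j)$ within $H$.

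Let $\psi$ be either limit. Since $UF=F+QUF$ and $F(x,s_jy)=o(s_j^\alpha)$, we have $\psi(y)=E\psi(A_xy)$. By (3.5) and (3.6), Lemma 5 applies to $\psi/h_\alpha$. So the two limits are $c_Fh_\alpha$ and $c_0h_\alpha$, with $c_0>0$.

*The ratio limit.* Fix $\eta>0$, and put $F'=F-(c_F/c_0+\eta)|y|^2$. For $s=s_j$ and large $j$,
$$
UF'(x',y)\le-c\eta s^\alpha\qquad\text{when } s<|y|\le Cs,\quad |x'-x|\le Cs^{3/2}. \tag{3.8}
$$
Start at any $z$ within $s^2$ of $(x,0)$, and use Lemma 4 with $r=s$. Put $\pi=P\{\tau<\infty\}$. By (3.2), $E\sum_{n<\tau}|y_n|^2\le Cs^2\pi$. This sum therefore exceeds $s^{3/2}$ with probability at most $Cs^{1/2}\pi$.

On the rest of $\{\tau<\infty\}$, the point $Z_\tau$ is in the set described in (3.8). In all cases $|UF'(Z_\tau)|\le Cs^\alpha$, by (3.5). Hence, for large $j$, (3.7) gives
$$
UF'(z)\le\pi\,\big(Cs^2-c\eta s^\alpha+Cs^{\alpha+1/2}\big)\le0 .
$$
So $UF/U_0\le c_F/c_0+\eta$ near $(x,0)$. The lower bound is proved in the same way, and the limit in (3.3) exists. It is a joint limit in $z$, so it is continuous in $x\in D$.

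*The measures.* The limit is a positive linear functional. On functions vanishing near $y=0$, it is represented by a Radon measure $\mu_x$. For $z=(x,y)$, (3.5) shows that the region $|y|\le\epsilon$ contributes at most $C\epsilon^{2-\gamma}$ to the ratio. So (3.3) holds on all of $\mathcal C$.

If $F$ vanishes near $y=0$, then so does $QF$, and $UQF=UF$ near $y=0$. This proves invariance. The lower bound in Lemma 4 gives $\mu_x\{|y|\ge r\}\ge cr^{-\alpha}$, so the mass is infinite.

Finally, let $\nu^y$ be the law of $X_\infty$ from $(x,y)$, divided by $U_0(x,y)$. We have $Q\phi-\phi\in\mathcal C$ and
$$
U(Q\phi-\phi)(x,y)=E\phi(X_\infty)-\phi(x).
$$
Hence $\int[\phi-\phi(x)]\,d\nu^y\to\mathcal B\phi(x)$ as $y\to0$. In particular, $\nu^y$ has a vague limit $\nu_x$ on $H\setminus\{x\}$. For small $u$, (3.2) with $r=\sqrt u$ gives
$$
P\{|X_\infty-x|>u\}\le P\{\tau<\infty\}+\frac Cu\,E\sum_{n<\tau}|y_n|^2\le C|y|^\alpha u^{-\alpha/2}.
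$$
(The final bound is trivial if $|y|>\sqrt u/2$.) This proves the tail estimate. Since $\alpha/2<1$, it also shows that jumps smaller than $u$ contribute uniformly little as $u\to0$. This proves (3.4). Q.E.D.

Define $x^a(t)=X_{\lceil t/a\rceil}$. A burst occupies many steps but vanishing interpolated time, so we use the topology of $L^1$ on bounded intervals. The martingale problem below is of the singular type studied in [24].

**Theorem 3.** *Assume (A2.1), (A2.2) and (A3.1) to (A3.3), and let $x_0\in G$. Then $\{x^a(\cdot)\}$ is tight. Each weak limit has a right continuous version of locally bounded variation with the following properties, where $x(0-)=x_0$.*

*(a) W.p.1, $\Lambda(x(t),p)\le0$ for all $t$.*

*(b) There is a random measure $L$ on $D\times[0,\infty)$, with finite mean on bounded sets, such that for every $\phi\in C^1$,*
$$
\phi(x(t))-\phi(x_0)-\int_0^t\nabla\phi\cdot\bar g(x(s))\,ds-\int_{D\times[0,t]}\mathcal B\phi(x')\,L(dx',ds) \tag{3.9}
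$$
*is a zero mean martingale for the filtration generated by $(x,L)$.*

*(c) W.p.1,*
$$
x(t)=x_0+\int_0^t\bar g(x(s))\,ds+\sum_{s\le t}[x(s)-x(s-)],
$$
*and jumps occur only when $\Lambda(x(s-),p)=0$.*

*In particular, if the solution of (1.3) from $x_0$ enters $\{\Lambda(\cdot,p)>0\}$, every limit is discontinuous w.p.1.*

**Remark.** The measure $L$ is allowed on all of $D$ because a burst can end in $D$. Another burst then follows with no passage of interpolated time.

**Proof.** By (3.1), the variation of $x^a$ on each bounded interval has bounded mean. Helly's theorem gives tightness and the stated version of the limit. By Lemma 3(c), the limit spends no time in an open set containing $\{\Lambda(\cdot,p)>0\}$. By right continuity, neither $x(t)$ nor $x(t-)$ belongs to that set. This proves (a).

For (b), fix a horizon $t_0$, a small $\epsilon>0$ and an integer $M$. Set $S_0=0$ and
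$$
T_j=\min\{n\ge S_{j-1}:|y_n|>\epsilon\},\qquad S_j=T_j+M .
$$
Call $[T_j,S_j)$ a window. Sums over $j$ are restricted to $aT_j<t_0$. By (3.1), the mean number of terms is at most $C/\epsilon^2$. Define
$$
L^a=\sum_jU_0(Z_{T_j})\,\delta_{(X_{T_j},\,aT_j)} .
$$
Call a quantity *negligible* if its mean absolute value tends to zero when first $a\to0$, then $M\to\infty$, and then $\epsilon\to0$.

*Within the windows.* Put $\Delta_j=\phi(X_{S_j})-\phi(X_{T_j})$. By (A3.1), $(Q^a)^nF\to Q^nF$ uniformly for fixed $n$ and continuous $F$. Together with Lemma 3(a), this shows that
$$
E_{T_j}\!\!\sum_{T_j\le n<S_j}\!\!|y_n|^2-U_0(Z_{T_j}),\qquad
E_{T_j}\Delta_j-U(Q\phi-\phi)(Z_{T_j}),\qquad
E_{T_j}|y_{S_j}|^2 \tag{3.10}
$$
tend to zero uniformly as $a\to0$ and then $M\to\infty$. Their sums over $j$ do so too, in mean, for each fixed $\epsilon$.

By (3.1), the mean mass of $L^a$ is therefore asymptotically bounded by a constant independent of $\epsilon$. This bound holds for every initial state. On expanding the square of the mass and conditioning at each $T_j$, we see that the second moment is bounded as well.

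The last term in (3.10) shows that the number of $j$ with $|y_{S_{j-1}}|>\epsilon$ is negligible. For the other $j$, and small $a$, we have $|y_{T_j}|\le C\epsilon$, and so $U_0(Z_{T_j})\le C\epsilon^{\beta_0}$.

*No mass in $G$.* Let $H'\subset G$ be compact. Choose $q\in(p,2)$ and $\rho>0$ such that (2.5) applies, with uniform constants, in every $\rho$-ball whose center is within $\rho$ of $H'$. If $X_{T_j}\in H'$, there are two possibilities.

First, $X_n$ may move more than $\rho$ from $X_{S_{j-1}}$ during $[S_{j-1},T_j]$. The mean number of such $j$ is bounded independently of $\epsilon$ and $M$, by (3.1).

Otherwise $X_{S_{j-1}}$ is within $\rho$ of $H'$, and $|y_n|$ exceeds $\epsilon$ before $X_n$ moves more than $\rho$. By (2.5), the mean number of these $j$ is at most
$$
C\epsilon^{-q}\Big(|y_0|^q+E\sum_j|y_{S_j}|^q+\sigma^qt_0/a\Big),
$$
which is negligible. The bound $U_0(Z_{T_j})\le C\epsilon^{\beta_0}$ now shows that $L^a(H'\times[0,t_0))$ is negligible.

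*Replacing the conditional means.* Extend $\mathcal B\phi$ continuously to $H$, and consider
$$
|U(Q\phi-\phi)(z)-\mathcal B\phi(x)U_0(z)| .
$$
This is at most $CU_0(z)$ everywhere. By Theorem 2 and compactness, for each $\eta>0$ it is at most $\eta U_0(z)$ in a neighborhood of $D\times\{0\}$. The preceding estimates therefore show that
$$
\sum_j\big|E_{T_j}\Delta_j-\mathcal B\phi(X_{T_j})U_0(Z_{T_j})\big|\quad\text{is negligible.} \tag{3.11}
$$

*Outside the windows.* Here $|y_n|\le\epsilon$. With the exponent $q<2$ of Lemma 3(b), the sum of $|y_n|^2$ over these times is at most $\epsilon^{2-q}\sum|y_n|^q$, and is negligible. At these times,
$$
\phi(X_{n+1})-\phi(X_n)=a\nabla\phi(X_n)\cdot g(X_n,\omega_n)+o(a)+O(|y_n|^2).
$$
Replacing $g$ by $\bar g$ leaves a martingale of size $O(\sqrt a)$. The interpolated time occupied by the windows is negligible.

Let $n(t)$ be the first integer $n\ge t/a$ which lies in no open interval $(T_j,S_j)$. Combining these facts with (3.11), we find that
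$$
\phi(X_{n(t)})-\phi(X_0)-\int_0^t\nabla\phi\cdot\bar g(x^a(s))\,ds-\int_{H\times[0,t)}\mathcal B\phi\,dL^a
$$
differs negligibly from $\sum_{aT_j<t}(\Delta_j-E_{T_j}\Delta_j)$. The latter is a martingale for the filtration stopped at the times $n(t)$.

*Passing to the limit.* Choose $\epsilon(a)\to0$ and $M(a)\to\infty$ diagonally, with $aM(a)\to0$. This can be done so that the estimates hold for all integer horizons, for an exhausting sequence of sets $H'$, and for a countable $C^1$-dense set of $\phi$. By the bound on the variation, $X_{n(t)}-x^a(t)\to0$ in $L^1(dt\,dP)$.

Take a weakly convergent subsequence of $(x^a,L^a)$, with limit $(x,L)$. Then $L$ is carried by $D\times[0,\infty)$. Use the Skorokhod representation and a further subsequence. Then the values of the processes converge at almost every time. The second moment bound gives uniform integrability, so the martingale identities pass to the limit at these times. Right continuity extends them to all times. The bound $|\mathcal B\phi|\le C\|\phi\|_{C^1}$ extends them to all $\phi$. This proves (b).

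For (c), note that $x^a(t)-X_0-\int_0^t\bar g(x^a(s))ds$ differs by a uniformly vanishing term from a step function whose $n$-th step is at most $C|y_n|^2$. Let $Y(\cdot)$ be the limit. By Lemma 3(b), the subadditivity of $u^{q/2}$, and Fatou's lemma,
$$
E\sum_i|Y(t_{i+1})-Y(t_i)|^{q/2}\le C
$$
for every partition of $[0,t_0]$. These sums increase under refinement, so their supremum is finite w.p.1. A right continuous function with finite variation of order less than one is the sum of its jumps. This gives the formula in (c).

Finally, let $0\le\phi\le1$ vanish on $D$ and equal one on an open ball $O$. By (3.4), $\mathcal B\phi\ge0$ on $D$. Integrate the predictable process $I_{\{x(s-)\in O\}}$ against (3.9), which has integrable variation. The result is
$$
E\sum_{s\le t}I_{\{x(s-)\in O\}}\,[\phi(x(s))-1]\ge0 .
$$
So no jump from $O$ leaves $\{\phi=1\}$. A countable family of such functions, with arbitrarily small supports, excludes all jumps from $G$. Q.E.D.

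**A scalar parameter.** The noise may still have any dimension. We use one more assumption.

**A3.4.** $H=[l,l']$, and $\Lambda(x,p)$ has the sign of $x-x^*$ for some $x^*\in(l,l')$. Also $\bar g>0$ on $[l,x^*]$, and $EB(z,\omega)\le-c|y|^2$ near $(x^*,0)$. For some $x_1<x^*$, and from every state,
$$
X_{n+1}\le\max(X_n,x_1)+Ca+\delta_a|y_n|^2 .
$$

Let $\zeta(x)=\int_x^{x^*}du/\bar g(u)$ be the time which the ODE needs to reach $x^*$. Let $\Gamma$ be the image of $\nu_{x^*}$ under $\zeta$.

**Theorem 4.** *Under the conditions of Theorem 3 and (A3.4), $P\{\max_{n\le t/a}X_n>x^*+\delta\}\to0$ for all $t,\delta>0$, and $x^a(\cdot)$ converges weakly. The limit is given by*
$$
\zeta(x(t))=\Sigma(\ell_t)-t,\qquad \ell_t=\inf\{\ell:\Sigma(\ell)>t\}, \tag{3.12}
$$
*where $\Sigma$ is a subordinator with $\Sigma(0)=\zeta(x_0)$, no drift, and Lévy measure $\Gamma$. For small $u$,*
$$
cu^{-p/2}\le\Gamma(u,\infty)\le Cu^{-p/2}. \tag{3.13}
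$$

**Proof.** For small $a$, $(X_n-x^*-\delta)^+$ can increase only when $X_n\ge x^*+\delta/2$. The increase is at most $Ca+\delta_a|y_n|^2$. By Lemma 3(c) and (3.1), the total increase tends to zero in mean. This proves the first claim, and shows that $L$ is carried by $\{x^*\}\times[0,\infty)$.

For the burst chain, $X_{n+1}\le\max(X_n,x_1)$. So $\nu_{x^*}$ is carried by $[l,x^*)$. The upper bound in (3.13) follows from Theorem 2, since $\alpha(x^*)=p$.

For the lower bound, start the burst chain at $(x^*,y)$. By Lemma 4, with probability at least $c(|y|/r)^p$ it reaches a state near $(x^*,0)$ with $|y_\tau|>r$ and $X_\tau\le x^*$. Since $EB\le-c|y|^2$ and $|B|\le C|y|^2$, the next step lowers $X$ by $cr^2$ with probability at least $c$. For small $r$, we then have $X_\infty\le x^*-cr^2$. Divide by $U_0(x^*,y)\le C|y|^p$, and let $y\to0$.

Put $\Theta_t=\zeta(x(t))$. By (3.9),
$$
\phi(\Theta_t)+\int_0^t\phi'(\Theta_s)\,ds\quad\text{is a martingale whenever }\int[\phi(u)-\phi(0)]\,\Gamma(du)=0. \tag{3.14}
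$$
Given a continuous $f$ and $\lambda>0$, solve $\lambda\phi+\phi'=f$. The condition in (3.14) can be met by adding a multiple of $e^{-\lambda u}$, because $\int(1-e^{-\lambda u})\Gamma(du)>0$. Then
$$
E\Big[\int_0^\infty e^{-\lambda s}f(\Theta_{t+s})\,ds\ \Big|\ \Theta_u,\ u\le t\Big]=\phi(\Theta_t).
$$
So (3.14) and $\Theta_0$ determine the law of the right continuous process $\Theta$. For the process in (3.12),
$$
\phi(\Theta_t)-\phi(\Theta_0)+\int_0^t\phi'(\Theta_s)\,ds=\sum_{0<\ell\le\ell_t}\big[\phi(\Sigma(\ell)-\Sigma(\ell-))-\phi(0)\big].
$$
The compensation formula shows that this process satisfies (3.14). Q.E.D.

**Remark.** The closure of the set of jump times is the closed range of $\Sigma$. By (3.13), the Laplace exponent of $\Sigma$ is comparable to $\lambda^{p/2}$ at infinity. The Hausdorff dimension of the range equals the lower index of this exponent [25, Chapter 5], and so is $p/2$.

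## 4. Examples

### 4a. A self-tuning regulator with leakage

Let the plant be $y_{n+1}=b_ny_n+v_n+\sigma w_n$. The $b_n$ are i.i.d. and uniform on $[-b,b]$, with $0<b<1/2$. The $w_n$ are i.i.d., independent of the $b_n$, bounded by one, and not identically zero. Use the control $v_n=-X_ny_n$, and a normalized gradient estimate which leaks toward a prior value $\hat x$:
$$
y_{n+1}=(b_n-X_n)y_n+\sigma w_n,\qquad
X_{n+1}=X_n+\frac{y_ny_{n+1}}{1+y_n^2}+a(\hat x-X_n). \tag{4.1}
$$
In terms of $\xi_n=y_n/\sqrt a$, this is a normalized version of (1.1). Here $\Lambda(x,q)=\log E|x-b_n|^q$. Let $x_q$ be its positive zero. It is strictly decreasing in $q$, and $x_1=1$, $x_2=\sqrt{1-b^2/3}$.

*Assume (A2.2), with $X_0\in[-1/2,x_p)$, $x_0<x_p$ and $\hat x>x_p$. Then (4.1) converges to the process (3.12), with $x^*=x_p$.*

To verify this, take $H=[-1/2,l']$ with $x_p<l'<x_{p/2}$. Replace $\hat x-x$ by a Lipschitz function $g$ which agrees with it on a neighborhood of $[-1/2,x_p]$ and has $g(l')<0$. The first claim of Theorem 4 will show that this change has no effect on the limit. With $s=y_n^2/(1+y_n^2)$,
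$$
X_{n+1}=(1-s)X_n+sb_n+ag(X_n)+R_n,\qquad |R_n|\le\sigma\sqrt s .
$$
This gives (A2.1) and (A3.4). On $D$, the values of $b_n-x$ fill an interval of negative numbers with $-1$ in its interior. So (A3.3) holds.

For a large $R$, let
$$
\mathcal Z=\{x\in H,\ |y|\le R\}\cup\{|x|\le1/2,\ |y|\le3R\}.
$$
For small $a$, the map $x\mapsto(1-s)x+ag(x)$ is increasing. At each end of $H$, the inward terms of orders $s$ and $a$ dominate $\sigma\sqrt s$, because $\sigma^2=o(a)$. So $X_{n+1}\in H$.

If $|y_n|\le R/3$, then $|y_{n+1}|\le R$, since $|b_n-X_n|\le2$. Otherwise $|X_{n+1}|\le1/2$ and $|y_{n+1}|\le\max\{2R,\ 3R(b+1/2)\}+\sigma\le3R$. Thus $\mathcal Z$ is invariant, and (A3.1) holds.

Finally, let $V_0=x^2+\log(1+y^2)$. Convexity of the square and concavity of the logarithm give
$$
QV_0-V_0\le s(b^2/3-x^2)+s(x^2+b^2/3-1)=-(1-2b^2/3)\,s .
$$
The perturbation adds at most $C(a+\sigma|y|+\sigma^2)$. So a multiple of $V_0$ satisfies (A3.2).

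### 4b. Loss spikes in stochastic gradient descent

Let $e=(e_1,\dots,e_k)$, $k\ge2$, be the smooth residuals of a model with parameter $\theta$. Suppose that the Jacobian $J$ of $e$ has rank $k$ on the interpolation manifold $\mathcal M=\{e=0\}$. With a fixed learning rate $\eta$, a small weight decay $a$, and independent uniform indices $i_n$, consider
$$
\theta_{n+1}=\theta_n-\eta\,e_{i_n}(\theta_n)\nabla e_{i_n}(\theta_n)-a\theta_n. \tag{4.2}
$$
Near $\mathcal M$, let $X_n$ be the point of $\mathcal M$ closest to $\theta_n$, and put $y_n=e(\theta_n)$. The vectors $\nabla e_i$ are normal to $\mathcal M$. So when $a=0$, the increment of $X_n$ vanishes to second order in $y_n$. Taylor's formula gives (2.1) near any compact part of $\mathcal M$, with
$$
\sigma=a,\qquad w_x=-J(x)x,\qquad A_x(i)\,y=y-\eta\,y_iK_i(x).
$$
Here $K=JJ^\top$, $K_i$ is its $i$-th column, and $\bar g(x)$ is the tangential component of $-x$. Thus $p=1$, and (1.3) is the gradient flow of $|x|^2/2$ on $\mathcal M$.

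A point $x$ is regular if
$$
\{(i,j):K_{ij}\ne0\}\text{ is a connected graph},\qquad J(x)x\ne0,\qquad \max_i\eta K_{ii}>2. \tag{4.3}
$$
Indeed, an invariant subspace which contains a vector with $y_i\ne0$ contains $K_i$. By connectedness it contains every column of $K$, and so is $R^k$. A common fixed point would satisfy $\eta\xi_iK_i=w_x$ for all $i$. This forces $w_x=0$, since the columns are independent. The last condition gives an eigenvalue $1-\eta K_{ii}<-1$, so the semigroup is unbounded. The conditions (4.3) define an open set, and Theorem 1 gives the following.

*Let $\theta_0\to x_0\in\mathcal M$. Suppose that, along the flow from $x_0$, $\Lambda(\cdot,1)$ is negative before a time $t^*>0$ and positive just after it, and that (4.3) holds at time $t^*$. Then (4.2) follows the flow with vanishing loss until $t^*$. For each small $\delta,\delta'>0$, there is an $r>0$, independent of $a$, such that for all small $a$ the loss $|e(\theta_n)|^2$ first exceeds $r^2$ at a time with $|na-t^*|\le\delta$, with probability at least $1-\delta'$.*

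The spike therefore occurs strictly after the mean square criterion [18] fails, and while the almost sure criterion [19] still holds.

The limit process can also be identified locally. Suppose that, in addition, no $\eta K_{ii}$ equals 1 or 2 at $x^*$. The matrices $A_x(i)$ are then invertible near $x^*$, and each $A_x(i)^m-I$ is a nonzero multiple of $A_x(i)-I$. An invariant finite union of nonzero proper subspaces would therefore yield a single such invariant subspace, which is impossible.

We use the following result [9, Section 2]. If a semigroup of invertible $k\times k$ matrices, $k\ge2$, has no such invariant union and contains a matrix with a dominant eigenvalue, then the moduli of its dominant eigenvalues generate a dense subgroup of $(0,\infty)$.

Here one dominant eigenvalue is negative, so the eigenvalue condition in (A3.3) holds. Theorems 2 and 3 now apply to (4.2), in a chart of $\mathcal M$, with the localization described in Section 3.
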